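# HALPERN TYPE ITERATION AND THE FREQUENCIES OF AN ACCRETIVE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a reflexive, strictly convex Banach space with the Kadec–Klee property (for instance, a uniformly convex space) whose norm is uniformly Gâteaux differentiable. Let $A$ be an accretive operator with a zero, and suppose that $\overline{D(A)}\subset C\subset\bigcap_{\lambda>0}R(I+\lambda A)$ for a closed convex set $C$. We study the iteration $x_{n+1}=\alpha_nx+(1-\alpha_n)J_{\lambda_n}x_n$, where $\alpha_n\to0$, $\sum\alpha_n=\infty$ and the parameters satisfy a density condition. This condition is automatic if $\liminf\lambda_n>0$, and it also allows $\lambda_n\to0$ with irregularly oscillating parameters. For each individual operator $A$, we prove that the iteration converges strongly to a zero for every $x\in C$ if and only if the parameters resonate with no plane rotation contained in the graph of $A$. An example shows that the density condition cannot be deleted.

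*2020 Mathematics Subject Classification.* 47H06, 47H20, 47J25, 47A35.

*Key words and phrases.* Accretive operator, Halpern type iteration, strong convergence, resonance, recurrence.

## 1. Introduction

In what follows, $E$ is a real Banach space, $\mathbf N=\{1,2,\dots\}$, and $A\subset E\times E$ is an accretive operator with resolvents $J_\lambda=(I+\lambda A)^{-1}$ and $A^{-1}0\ne\emptyset$. The proximal point algorithm of Rockafellar [23] need not converge strongly, even in a Hilbert space (Güler [14]). Adapting a scheme of Halpern [15], Kamimura and Takahashi [17, 18] studied

$$x_1=x,\qquad x_{n+1}=\alpha_nx+(1-\alpha_n)J_{\lambda_n}x_n\quad(\forall n\in\mathbf N),\tag{1}$$

where $\{\alpha_n\}\subset[0,1]$, $\{\lambda_n\}\subset(0,\infty)$ and

$$\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.\tag{2}$$

They obtained strong convergence when $\lambda_n\to\infty$. In uniformly convex spaces with a uniformly Gâteaux differentiable norm, Nakajo [21, Theorem 4.1] obtained it when $\liminf\lambda_n>0$ and both sequences have bounded variation; see Xu [25] for uniformly smooth spaces. Later, Aoyama and Toyoda [2] removed Nakajo's two variation conditions, and Kohlenbach [20] analysed their theorem quantitatively. The theorem of [2] is the closest earlier result that we know.

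If $\lambda_n$ may tend to zero, (1) can follow the oscillations of the flow generated by $-A$. For Tikhonov regularized flows in a Hilbert space, Cominetti, Peypouquet and Sorin [8] proved convergence under a bounded variation condition and gave a planar counterexample without it. Our aim is to determine, for a given operator, which oscillations prevent convergence.

We call $\theta>0$ a *frequency* of $A$ if there are $q\in E$ and a nonzero real-linear map $L:\mathbf C\to E$ such that

$$L(i\theta\zeta)\in A(q+L\zeta)\quad(|\zeta|\le1).\tag{3}$$

Thus $A$ contains the generator of a rotation of a disc. The set of frequencies is denoted by $\Sigma(A)$.

Put $t_0=0$ and $t_n=\lambda_1+\dots+\lambda_n$. For a finite interval $H\subset\mathbf N$, put $\rho(H)=\sum_{k\in H}(\alpha_k+\lambda_k^2)$, and call $H$ *short* if $\rho(H)\le1$. The symbols $\lim_H$ and $\limsup_H$ refer to short intervals with $\min H\to\infty$; we admit $H=\emptyset$, with $\min\emptyset=\infty$. A set $B\subset\mathbf N$ is *thin* if $Z=\{\lfloor t_k\rfloor:k\in B\}$ has upper Banach density zero, that is, $\sup_m\#(Z\cap[m,m+n))/n\to0$. We use the conditions

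$$\lim_H\sum_{k\in H\cap B}\alpha_k=0\quad\text{for every thin set }B,\tag{D}$$

$$\lim_H\sum_{k\in H}\alpha_ke^{i\theta t_k}=0.\tag{R$_\theta$}$$

In Section 4 we prove that, under (2), (D) and the range condition of [21], the iteration converges strongly to a zero for every anchor $x$ if and only if (R$_\theta$) holds for every $\theta\in\Sigma(A)$. The space is assumed to be reflexive and strictly convex, with the Kadec–Klee property and a uniformly Gâteaux differentiable norm. No compactness is assumed. If $\liminf\lambda_n>0$, then (D) and all (R$_\theta$) follow from (2), so the theorems of [21] and [2] quoted above are special cases.

The main step is the recurrence argument of Section 3. In Section 5 we give situations in which the resonance conditions disappear. The theorem has linear antecedents in the ergodic theorems of Blum and Eisenberg [5] and Jones and Lin [16].

## 2. Preliminaries and Lemmas

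The following assumptions are in force in Sections 2 and 3.

**(H)** $E$ is reflexive and strictly convex, its norm is uniformly Gâteaux differentiable, and it has the Kadec–Klee property: $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ imply $z_n\to z$. The set $C\subset E$ is closed and convex, and $A$ is accretive with $A^{-1}0\neq\emptyset$ and $\overline{D(A)}\subset C\subset\bigcap_{\lambda>0}R(I+\lambda A)$.

We write $F=A^{-1}0$ and $X=\overline{D(A)}$. The duality mapping $J$ is single valued, and on bounded sets it is uniformly continuous from the norm to the weak* topology. Hence

$$\lim_{r\downarrow0}\frac{\|u\|^2-\|u-rv\|^2}{2r}=\langle v,Ju\rangle\tag{4}$$

uniformly for $u$ in a bounded set and $v$ in a compact set. Every nonempty closed convex set $K$ has a unique point $q$ nearest to a given $p$, and

$$\|q-p\|^2\le\langle z-p,J(q-p)\rangle\quad(\forall z\in K).\tag{5}$$

By Crandall and Liggett [10], $S(t)w=\lim_nJ_{t/n}^nw$ defines a strongly continuous semigroup of nonexpansive mappings of $X$, which fixes the points of $F$. For $(z,z')\in A$, $w\in X$ and $r_1,\dots,r_n>0$, we have

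$$\|J_{r_n}\cdots J_{r_1}z-S(r_1+\dots+r_n)z\|\le\|z'\|(r_1^2+\dots+r_n^2)^{1/2},\tag{6}$$

$$\|S(t)w-z\|^2\le\|w-z\|^2-2\int_0^t\langle z',J(S(s)w-z)\rangle\,ds.\tag{7}$$

Here (6) is a limiting case of Kobayashi's inequality [19], and (7) is Bénilan's inequality; see [4, Chapter 4].

If (3) holds, then for $|\zeta|\le1$,

$$J_\lambda(q+L\zeta)=q+L\Big(\frac{\zeta}{1+i\theta\lambda}\Big),\qquad S(t)(q+L\zeta)=q+L(e^{-i\theta t}\zeta).\tag{8}$$

The function $\|Le^{-i\theta t}\|$ is then periodic and nonincreasing. So $L$ is a positive multiple of an isometry.

The first two lemmas are essentially known; see [6, 22, 24]. We prove them in the form that we need.

**Lemma 2.1.** *Let $K\subset E$ be convex and let $T_n:K\to E$ be nonexpansive. Then $\{w\in K:T_nw\to w\}$ is convex. In particular, $F$ and $X$ are convex.*

*Proof.* Let $w$ lie between two points $w_0,w_1$ of this set. Then $\limsup_n\|T_nw-w_j\|\le\|w-w_j\|$ for $j=0,1$. By strict convexity, $w$ is the only weak cluster point of $\{T_nw\}$, and the Kadec–Klee property gives $T_nw\to w$. For the last assertion, take $K=C$ and $T_n=J_1$ or $T_n=J_{1/n}$. □

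**Lemma 2.2.** *There is a unique sunny nonexpansive retraction $P$ of $C$ onto $F$, and*

$$\langle x-Px,J(q-Px)\rangle\le0\quad(\forall x\in C,\ q\in F).\tag{9}$$

*If $\{z_n\}\subset C$ is bounded and $\|z_n-J_1z_n\|\to0$, then $\limsup_n\langle x-Px,J(z_n-Px)\rangle\le0$ for every $x\in C$.*

*Proof.* For such a sequence and a free ultrafilter $\mathcal U$, put $g(z)=\lim_{\mathcal U}\|z_n-z\|^2$ on $C$. This function is convex, continuous and coercive, and $g(J_1z)\le g(z)$. Hence, in any nonempty sublevel set of $g$, the point nearest to a given zero of $A$ is fixed by $J_1$.

First take $z_n=J_nx$. This sequence is bounded and $(x-z_n)/n\in Az_n$. So $\|z_n-J_1z_n\|\to0$ and
$$\|z_n-q\|^2\le\langle x-q,J(z_n-q)\rangle\quad(\forall q\in F).$$
Choose a minimizer $p\in F$ of $g$. By (4), $\lim_{\mathcal U}\langle x-p,J(z_n-p)\rangle\le0$, so a subsequence of $\{z_n\}$ converges to $p$. Passing to the limit gives (9) with $Px=p$. Inequality (9) determines $P$ and characterizes it as a sunny nonexpansive retraction [21, Lemma 2.2].

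Now let $\{z_n\}$ be any sequence as in the statement, and let $0<r<1$. The point $q$ of $\{z\in C:g(z)\le g(p+r(x-p))\}$ nearest to $p$ belongs to $F$. By (5) and (9), $q=p$. Thus $g(p)\le g(p+r(x-p))$, and (4) gives $\lim_{\mathcal U}\langle x-p,J(z_n-p)\rangle\le0$ for every $\mathcal U$. □

The next proof combines the recursion of [19] with the probabilistic approach to Mann iterations of Baillon and Bruck [3] and Cominetti, Soto and Vaisman [9].

**Lemma 2.3.** *Let $p\in F$, $z_0\in C$ and $z_k=J_{r_k}z_{k-1}$ for $1\le k\le n$. Then*
$$\|z_n-J_1z_n\|\le2\|z_0-p\|\,(1+r_1^2+\dots+r_n^2)^{-1/2}.$$

*Proof.* Put $r_{n+1}=1$, $z_{n+1}=J_1z_n$ and $d_{j,l}=\|z_j-z_l\|$. Accretivity gives
$$(r_j+r_l)d_{j,l}\le r_ld_{j-1,l}+r_jd_{j,l-1}\quad(1\le j<l\le n+1).$$
Let $\xi_k,\eta_k$ be independent exponential random variables with mean $r_k$, and put
$$c_{j,l}=\mathbf E\operatorname{sgn}\Big(\sum_{k\le l}\eta_k-\sum_{k\le j}\xi_k\Big).$$
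The law of $\eta_l-\xi_j$ is the mixture of the laws of $\eta_l$ and $-\xi_j$ with weights proportional to $r_l$ and $r_j$. So $c_{j,l}$ satisfies the same recursion with equality. Also $c_{j,j}=0$, and $c_{0,l}=1$ for $l\ge1$. By induction, $d_{j,l}\le2\|z_0-p\|c_{j,l}$ for $j\le l$. Since $G=\sum_{k\le n}(\eta_k-\xi_k)$ is symmetric,
$$c_{n,n+1}=\mathbf P(\eta_{n+1}>|G|)=\mathbf Ee^{-|G|}=\frac1\pi\int_{\mathbf R}\prod_{k=1}^{n+1}\frac1{1+r_k^2s^2}\,ds.$$
The inequality $\prod(1+r_k^2s^2)\ge1+s^2\sum r_k^2$ finishes the proof. □

We call $v\in X$ *almost periodic* if $\{S(n)v:n\in\mathbf N\}$ is relatively compact and $S(n_j)v\to v$ for some integers $n_j\to\infty$. The use of affine isometries in the following lemma goes back to Dafermos and Slemrod [11].

**Lemma 2.4.** *Let $v$ be almost periodic and let $p\in F$. There are $q\in F$ with $\|q-p\|\le\|v-p\|$ and real-linear maps $L_\theta:\mathbf C\to E$ $(\theta>0)$ with the following properties.*

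(i) *$v-q$ lies in the closed linear span of the ranges of the $L_\theta$.*

(ii) *$L_\theta=0$ unless $\theta\in\Sigma(A)$.*

(iii) *For $0<r\le1$ and $|\zeta|\le1$, the curve $w(t)=p+r(q-p+L_\theta(e^{-i\theta t}\zeta))$ lies in $X$ and satisfies $S(s)w(t)=w(t+s)$.*

*Proof.* The set $K=\{w\in X:S(n_j)w\to w\}$ is closed, convex and invariant, and it contains $p$ and $v$. For $w,w'\in K$, the nonincreasing function $\|S(t)w-S(t)w'\|$ tends to its initial value along $\{n_j\}$. So each $S(t)$ is isometric on $K$, and hence affine on $K$ by strict convexity.

It follows that $v(t)=\lim_jS(n_j+t)v$ exists for all real $t$. This function is continuous, its range is relatively compact, and $\|v(t+s)-v(t+s')\|$ does not depend on $t$. By Bochner's criterion it is an almost periodic function. With $\mathcal M$ denoting the mean value in $s$, put
$$q=\mathcal M[v(s)],\qquad L_\theta\zeta=\mathcal M[\operatorname{Re}(\zeta e^{i\theta s})v(s)].$$
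Clearly $\|q-p\|\le\|v-p\|$. If $f\in E^*$ annihilates the ranges of all $L_\theta$, then $\langle v(s),f\rangle$ is constant by Bohr's uniqueness theorem. This gives (i).

For $|\zeta|\le1$, the weight $1+\operatorname{Re}(\zeta e^{i\theta s})$ is nonnegative and has mean $1$. Hence $q+L_\theta\zeta\in K$ and
$$S(t)(q+L_\theta\zeta)=q+L_\theta(e^{-i\theta t}\zeta).$$
Since $p\in K$, (iii) follows.

Finally, let $|\zeta|<1$, $w=q+L_\theta\zeta$ and $w'=L_\theta(i\theta\zeta)$. Differentiating (7) at $t=0$ gives $\langle w'-z',J(w-z)\rangle\ge0$ for all $(z,z')\in A$. For small $\lambda>0$ we have $w+\lambda w'\in K\subset C$, so we can choose $(z,z')\in A$ with $z+\lambda z'=w+\lambda w'$. The inequality then forces $z=w$, and so $w'\in Aw$. Thus $q\in F$, and (3) holds with $L=L_\theta/2$ whenever $L_\theta\ne0$. □

## 3. Recurrence

In this section we assume (2) and (D). Then $t_n\to\infty$. Otherwise $\mathbf N$ would be thin and $\sum\lambda_n^2<\infty$, and there would be arbitrarily remote short intervals with $\sum_H\alpha_k\ge1/2$.

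Fix $x\in C$, define $\{x_n\}$ by (1), and put
$$p=Px,\qquad M=\|x-p\|,\qquad y_k=J_{\lambda_k}x_k,\qquad f_k=J(y_k-p).$$
By induction, $\|y_k-p\|\le\|x_k-p\|\le M$. Hence $\|x_{k+1}-y_k\|\le2M\alpha_k$, and

$$\|y_n-J_{\lambda_n}\cdots J_{\lambda_{m+1}}y_m\|\le2M\sum_{k=m}^{n-1}\alpha_k\quad(m\le n).\tag{10}$$

Let $V\subset X$ be compact and let $\varepsilon>0$. Approximate $V$ by a finite subset of $D(A)$, and use (6), (10) and $\|S(t)w-S(t')w\|\le\|S(|t-t'|)w-w\|$. We obtain $\delta\in(0,1)$ such that

$$\|y_n-S(t)w\|\le\|y_m-w\|+\varepsilon\tag{11}$$

whenever $w\in V$, $m\le n$, $\rho([m,n])\le\delta$, $t\ge0$ and $|t-(t_n-t_m)|\le\delta$.

In the next two lemmas, $\mathcal U$ is a free ultrafilter and $H_1,H_2,\dots$ are nonempty short intervals with $t_{\min H_{j+1}}-t_{\max H_j}\ge j$. We put

$$\varphi(w)=\lim_{j\to\mathcal U}\sum_{k\in H_j}\alpha_k\|y_k-w\|^2.\tag{12}$$

This function is convex and continuous. We shall pass from sets of positive density to invariant measures, as in Furstenberg's correspondence principle [13].

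**Lemma 3.1.** *Let $u\in X$, and suppose that $S(s_l)u\rightharpoonup z$ for some integers $s_l\to\infty$. Then the weak closure $W$ of $\{S(n)z:n\in\mathbf N\}$ contains a point $w$ with $\varphi(w)\le\varphi(u)$.*

*Proof.* We have $z\in X$ by Lemma 2.1. The set $W$ is bounded and lies in a separable reflexive space, so it is compact and metrizable in the weak topology. Suppose that $\varphi>\varphi(u)$ on $W$. In Steps 1 and 2 we fix $w\in W$.

*Step 1.* The set function $\mu(B)=\lim_{\mathcal U}\sum_{k\in H_j\cap B}\alpha_k$ is finitely additive. Since $\varphi(w)>\varphi(u)$, there is $\varepsilon>0$ such that
$$\mu\{k:\|y_k-w\|\ge\|y_k-u\|+6\varepsilon\}>0.$$
Take $\delta$ from (11) for $V=\{u,z\}$. After a finite partition, we find $c\ge0$, $b\in[0,1)$ and $B\subset\bigcup_jH_j$ such that $\mu(B)>0$ and, for all $k\in B$,
$$\|y_k-u\|\le c,\qquad\|y_k-w\|\ge c+5\varepsilon,\qquad t_k-\lfloor t_k\rfloor\in[b,b+\delta].$$
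By (D), the set $Z=\{\lfloor t_k\rfloor:k\in B\}$ has positive upper Banach density. For $n\in Z$, choose $k(n)\in B$ with $\lfloor t_{k(n)}\rfloor=n$. For any other integer $n\ge0$, let $k(n)$ be the least $k\in\mathbf N$ with $t_k\ge n+b$. Put $\tau_n(v)=\|y_{k(n)}-v\|$.

Fix $r\in\mathbf N$. We claim that all $n\in Z$ outside a set of upper Banach density zero satisfy

$$\tau_{n+s'}(S(s'-s)v)\le\tau_{n+s}(v)+\varepsilon\quad(v\in\{u,z\})\tag{13}$$

for all integers $0\le s<s'\le r$.

Let $n\in Z$ and $k(n)\in H_j$, and put
$$H(n)=\{k\in H_j:t_k\ge n,\ t_{k-1}\le n+r+2\}.$$
Call $n$ good if $n+r+2\le t_{\max H_j}$ and $\rho(H(n))\le\delta^2$, and bad otherwise. Since $\lambda_k\le1$ on $H_j$, each $k\in H_j$ belongs to at most $r+4$ of the sets $H(n)$. So the number of bad $n$ associated with $H_j$ is bounded independently of $j$. The time gaps between the $H_j$ tend to infinity, and therefore the bad $n$ have upper Banach density zero.

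If $n$ is good, then $\lambda_k\le\delta$ on $H(n)$. For $0\le s\le r$ we thus have $k(n+s)\in H(n)$ and $t_{k(n+s)}\in n+s+[b,b+\delta]$. Now (11) gives (13), and the claim is proved.

*Step 2.* Let $\Omega$ be the Stone–Čech compactification of the nonnegative integers, with the extended shift $\omega\mapsto\omega+1$. Choose intervals with lengths tending to infinity in which the density of $Z$ stays bounded away from zero. A weak* cluster point of the uniform distributions on these intervals is a shift-invariant Radon probability measure $\nu$ on $\Omega$. It satisfies $\nu(\overline Z)>0$, and the closure of every set of upper Banach density zero is $\nu$-null.

Extend each sequence $n\mapsto\tau_n(v)$ continuously to $\Omega$. By Step 1, almost every $\omega\in\overline Z$ satisfies (13), with $\omega$ in place of $n$, for all $0\le s<s'$. Each $\tau_\omega$ is convex and Lipschitz, hence weakly lower semicontinuous. On $\overline Z$ we have $\tau_\omega(u)\le c$ and $\tau_\omega(w)\ge c+5\varepsilon$.

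Let $O$ run through a countable base of weakly open neighbourhoods of $w$ in $W$. The closed sets
$$Q=\{\omega\in\overline Z:\tau_\omega\ge c+4\varepsilon\text{ on }O\}$$
cover $\overline Z$. We fix $O$ such that $\nu(Q)>0$.

By weak lower semicontinuity again, each $\omega$ belongs to only finitely many of the sets
$$N_l=\{\omega:\tau_\omega(z)>\tau_\omega(S(s_l)u)+\varepsilon\}.$$
Hence $\nu(N_l)\to0$. Let $Y_l$ consist of those $\omega\in Q$ for which $\omega+s_l\notin N_l$ and (13) holds for all $0\le s<s'$. Since $\nu$ is invariant, $\nu(Y_l)>0$ for all large $l$.

*Step 3.* Cover $W$ by finitely many of the neighbourhoods $O$. Each comes with its own $c,\varepsilon,\tau,\nu$ and $Y_l$. Fix $l$ so large that all these sets $Y_l$ have positive measure, and put $s=s_l$. Apply the Poincaré recurrence theorem to the product of the finitely many systems $(\Omega,\nu)$. It gives a single integer $r>s$ such that, in each system, some $\omega\in Y_l$ satisfies $\omega+r\in Y_l$.

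The point $S(r-s)z$ belongs to one of the neighbourhoods $O$. In the corresponding system,
$$\begin{aligned}c+4\varepsilon&\le\tau_{\omega+r}(S(r-s)z)\le\tau_{\omega+s}(z)+\varepsilon\\&\le\tau_{\omega+s}(S(s)u)+2\varepsilon\le\tau_\omega(u)+3\varepsilon\le c+3\varepsilon,\end{aligned}$$
which is impossible. □

A nearest point argument, in the spirit of Alaoglu and Birkhoff [1], now produces compact orbits.

**Lemma 3.2.** *For every $y\in C$, there is an almost periodic point $v$ with $\varphi(v)\le\varphi(y)$ and $\|v-p\|\le\|y-p\|$.*

*Proof.* Let $y'$ be a weak cluster point of $\{J_{1/n}y\}$. Then $y'\in X$, and $\|w-y'\|\le\|w-y\|$ for all $w\in X$ because $J_{1/n}w\to w$. So $y'$ belongs to the closed convex set $K=\{w\in X:\varphi(w)\le\varphi(y)\}$. The point $v$ of $K$ nearest to $p$ therefore satisfies both inequalities.

Suppose that $S(s_l)v\rightharpoonup z$ for integers $s_l\to\infty$. Lemma 3.1 gives a point $w\in K$ in the weak closure of $\{S(n)z\}$, and
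$$\|w-p\|\le\|z-p\|\le\lim_n\|S(n)v-p\|\le\|v-p\|.$$
Hence $w=v$, and equality holds throughout. The Kadec–Klee property gives $S(s_l)v\to z$. Thus $\{S(n)v\}$ is relatively compact. Its set of cluster points is compact and invariant under $S(1)$. This set contains $z$, so it also contains $w=v$. □

**Lemma 3.3.** *If* (R$_\theta$) *holds for every $\theta\in\Sigma(A)$, then*
$$\limsup_H\sum_{k\in H}\alpha_k\langle x-p,f_k\rangle\le0.$$

*Proof.* Suppose not. Since $t_n\to\infty$, we can choose intervals $H_j$ as above on which the sums are at least some $\gamma>0$. Define $\varphi$ by (12), and let $f$ be the weak limit of $\sum_{k\in H_j}\alpha_kf_k$ along $\mathcal U$. Then $\langle x-p,f\rangle\ge\gamma$.

*Step 1.* We show that for every $y\in C$ there is $q\in F$ with

$$\|q-p\|\le\|y-p\|,\qquad2\langle q-p,f\rangle\ge\varphi(p)-\varphi(y).\tag{14}$$

Take $v$ from Lemma 3.2, and then $q$ and $L_\theta$ from Lemma 2.4. The subgradient inequality gives
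$$2\langle v-p,f\rangle\ge\varphi(p)-\varphi(v)\ge\varphi(p)-\varphi(y).$$
By Lemma 2.4 (i) and (ii), it suffices to prove $f\circ L_\theta=0$ for $\theta\in\Sigma(A)$.

Call a complex sequence *tame* if, for every $\varepsilon>0$, it can be approximated within $\varepsilon$ on each short interval by a sequence whose supremum norm and total variation are bounded independently of the interval. The tame sequences form a linear space. If $\{a_k\}$ is tame, summation by parts and (R$_\theta$) give

$$\lim_H\sum_{k\in H}\alpha_ke^{-i\theta t_k}a_k=0.\tag{15}$$

Here we use that subintervals of a short interval are short and that $\sum_H\alpha_k\le1$.

For any $\delta>0$, an interval $H$ splits into at most $2\rho(H)/\delta+1$ intervals, each of which is a singleton or satisfies $\rho\le\delta$. Indeed, we may repeatedly remove the longest initial part with $\rho\le\delta$ and then the next index.

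Let $w(t)$ be a curve as in Lemma 2.4 (iii); its range is compact. By (11), if $\delta$ is small, then on each piece the sequence $\|y_k-w(t_k)\|^2$ is uniformly close to its running minimum. The running minimum is bounded and monotone. So this sequence is tame, and likewise $\|y_k-p\|^2$ is tame. Divide their difference by $2r$ and let $r\downarrow0$. Uniform limits of tame sequences are tame, so (4) shows that
$$\langle q-p+L_\theta(e^{-i\theta t_k}\zeta),f_k\rangle$$
is tame whenever $|\zeta|\le1$.

Define $b_k\in\mathbf C$ by $\langle L_\theta\zeta,f_k\rangle=\operatorname{Re}(\bar\zeta b_k)$. Taking $\zeta=0,1,i$, we see that $\{e^{i\theta t_k}b_k\}$ is tame. By (15), $\lim_H\sum_H\alpha_kb_k=0$. Hence $f\circ L_\theta=0$, and (14) follows.

*Step 2.* Let $\Gamma$ and $\Gamma_0$ be the closures of the convex cones $\bigcup_{r>0}r^{-1}(C-p)$ and $\bigcup_{r>0}r^{-1}(F-p)$. We claim that for each $d\in\Gamma$ there is $e\in\Gamma_0$ with
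$$\|e\|\le\|d\|,\qquad\langle e,f\rangle\ge\langle d,f\rangle.$$
Suppose first that $p+rd\in C$ for small $r>0$. Apply (14) to $y=p+rd$ to obtain $q_r$. By (4), any weak cluster point of $(q_r-p)/r$ as $r\downarrow0$ has the required properties. The general case follows by approximating $d$ and taking another weak cluster point.

Let $e$ be the element of least norm in $\{d\in\Gamma:\langle d,f\rangle\ge\gamma\}$; this set contains $x-p$. By the claim and the uniqueness of $e$, we have $e\in\Gamma_0$. From (5), (9), and the homogeneity and continuity of $J$, we obtain
$$\|e\|^2\le\langle x-p,Je\rangle\le0.$$
This contradicts $\langle e,f\rangle\ge\gamma$. □

## 4. Halpern Type Iteration

We can now prove the main result.

**Theorem 4.1.** *Let $E$ be a reflexive, strictly convex Banach space with the Kadec–Klee property and a uniformly Gâteaux differentiable norm. Let $A\subset E\times E$ be accretive with $A^{-1}0\ne\emptyset$, and let $C$ be a closed convex set with $\overline{D(A)}\subset C\subset\bigcap_{\lambda>0}R(I+\lambda A)$. Suppose that $\{\alpha_n\}\subset[0,1]$ and $\{\lambda_n\}\subset(0,\infty)$ satisfy* (2) *and* (D). *Then the following are equivalent.*

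(i) *For every $x\in C$, the sequence* (1) *converges strongly to a zero of $A$.*

(ii) *Condition* (R$_\theta$) *holds for every $\theta\in\Sigma(A)$.*

*In this case the limit is $Px$, where $P$ is the sunny nonexpansive retraction of $C$ onto $A^{-1}0$.*

*Proof.* Assume (ii), and keep the notation of Section 3. Put
$$d_k=\|x_k-p\|^2,\qquad h_k=\langle x-p,J(x_{k+1}-p)\rangle.$$
Then $|h_k|\le M^2$, and $h_k-\langle x-p,f_k\rangle\to0$ because $x_{k+1}-y_k\to0$. The subgradient inequality gives

$$d_{k+1}\le(1-\alpha_k)d_k+2\alpha_kh_k.\tag{16}$$

Let $\varepsilon>0$. By Lemma 2.2, there is $\eta>0$ such that $\langle x-p,f_k\rangle\le\varepsilon$ whenever $\|y_k-J_1y_k\|\le\eta$. Choose $0<\delta\le\min\{\varepsilon,1/2\}$ with $10M\delta\le\eta$. By (2), a tail of $\mathbf N$ splits into consecutive intervals $G$ with $\delta\le\sum_G\alpha_k\le2\delta$.

For $m=\min G$ and $n\in G$, (10) and Lemma 2.3 give
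$$\|y_n-J_1y_n\|\le8M\delta+2M\Big(1+\sum_{k=m+1}^n\lambda_k^2\Big)^{-1/2}.$$
Thus $\langle x-p,f_n\rangle\le\varepsilon$ if $\sum_{k=m+1}^n\lambda_k^2\ge\delta^{-2}$. The remaining indices of $G\setminus\{m\}$ form an interval with $\rho\le1+\delta^{-2}$. This interval splits into short intervals and singletons, whose number is bounded independently of $G$. Lemma 3.3 and $\alpha_n\to0$ therefore give
$$\sum_{k\in G}\alpha_kh_k\le2\delta\varepsilon+o(1)\quad(\min G\to\infty).$$

Iterate (16) over $G$. All products $\prod_{j\in G,\,j>k}(1-\alpha_j)$ lie in $[1-2\delta,1]$, so
$$d_{\max G+1}\le e^{-\delta}d_{\min G}+4\delta\varepsilon+8M^2\delta^2+o(1).$$
Since $1-e^{-\delta}\ge\delta/2$, we get $\limsup d_{\min G}\le8\varepsilon+16M^2\delta$. By (16), $d_n\le d_{\min G}+4M^2\delta$ for $n\in G$. Hence $\limsup_nd_n\le(8+20M^2)\varepsilon$, and $x_n\to Px$.

Conversely, assume (i). Let $\theta,q,L$ satisfy (3), and take $x=q+L1$. By (8), $x_n=q+L\zeta_n$, where $|\zeta_n|\le1$ and

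$$\zeta_1=1,\qquad\zeta_{n+1}=\alpha_n+\frac{1-\alpha_n}{1+i\theta\lambda_n}\,\zeta_n.\tag{17}$$

Also by (8), $q$ is the only zero of $A$ in the disc $\{q+L\zeta:|\zeta|\le1\}$. Hence $\zeta_n\to0$. The inequality $|e^{is}-1-is|\le s^2/2$ gives
$$|e^{i\theta t_k}\zeta_{k+1}-e^{i\theta t_{k-1}}\zeta_k-\alpha_ke^{i\theta t_k}|\le(\alpha_k+\theta^2\lambda_k^2/2)|\zeta_k|.$$
Summing, we obtain

$$\Big|\sum_{k=m}^n\alpha_ke^{i\theta t_k}\Big|\le|\zeta_m|+|\zeta_{n+1}|+\sum_{k=m}^n(\alpha_k+\theta^2\lambda_k^2/2)|\zeta_k|.\tag{18}$$

The right side tends to zero along short intervals, which proves (R$_\theta$). □

Taking $C=E$ gives the following.

**Theorem 4.2.** *Let $A$ be an m-accretive operator with a zero in a uniformly convex Banach space $E$ with a uniformly Gâteaux differentiable norm. Under* (2) *and* (D), *the sequence* (1) *converges strongly to a zero for every $x\in E$ if and only if* (R$_\theta$) *holds for every $\theta\in\Sigma(A)$.*

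The conditions on the parameters can be checked as follows.

**Proposition 4.3.** (a) *If $\alpha_n/\lambda_n^2\to0$, then* (D) *and all* (R$_\theta$) *hold. This applies in particular if $\alpha_n\to0$ and $\liminf\lambda_n>0$.*

(b) *Suppose that $\beta_n\le\alpha_n/\lambda_n\le K\beta_n$, where $K\ge1$, $\beta_n\ge0$, $\beta_n\to0$ and $\sum|\beta_{n+1}-\beta_n|<\infty$. Then* (D) *holds. If $K=1$, then* (R$_\theta$) *also holds for all $\theta>0$.*

*Proof.* (a) For a nonempty short interval $H$, we have $\sum_H\alpha_k\le\max_H\alpha_k/\lambda_k^2$.

(b) Put $V_m=\beta_m+\sum_{k\ge m}|\beta_{k+1}-\beta_k|$, so that $V_m\to0$. Let $B$ be thin and let $\gamma>0$. In a short interval, the indices with a given value of $\lfloor t_k\rfloor$ contribute at most $2$ to $\sum\lambda_k$. Hence there is $c$ such that
$$\sum_{H\cap B}\lambda_k\le\gamma\sum_H\lambda_k+c$$
for every short $H$. Apply this to each maximal subinterval of $\{k\in H:\beta_k>s\}$, and integrate over $s>0$. The number of these subintervals has integral at most $V_{\min H}$. Thus $\sum_{H\cap B}\alpha_k\le K(\gamma+cV_{\min H})$, and (D) follows.

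For real $\theta\ne0$ and short $H$, comparison with $\int e^{i\theta t}dt$ gives $|\sum_H\lambda_ke^{i\theta t_k}|\le2/|\theta|+|\theta|$. Summation by parts then gives

$$\lim_H\sum_{k\in H}\beta_k\lambda_ke^{i\theta t_k}=0\quad(\theta\neq0).\tag{19}$$

For $K=1$ this is (R$_\theta$). □

In particular, under (2), Theorem 4.1 is an exact criterion whenever $\alpha_n/\lambda_n$ is comparable to a decreasing null sequence, however irregularly it oscillates.

**Example 4.4.** Let $\lambda_n=1/n$ and $\alpha_n=(2+\cos t_n)/(4nt_n)$. Then (2) holds, and (D) follows from Proposition 4.3 (b) with $\beta_n=1/(4t_n)$. By (19), (R$_\theta$) holds for every positive $\theta\ne1$. For $\theta=1$, the sum in (R$_\theta$) equals $\frac12\sum_H\beta_k\lambda_k+o(1)$, which does not tend to zero. So, under (H), this iteration converges strongly to a zero for every anchor exactly when $1\notin\Sigma(A)$.

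**Example 4.5.** Condition (D) cannot be deleted from Theorem 4.1, even in a Hilbert space. Let $\sigma$ be the law of $1+\sum_{l\ge1}\xi_l2^{-l^2}$, where the $\xi_l$ are independent and uniform on $\{0,1\}$. Regard the complex space $L^2(\sigma)$ as a real Hilbert space, and put $(Ag)(\theta)=i\theta g(\theta)$. Then $A$ is m-accretive and $A^{-1}0=\{0\}$. Since $\sigma$ has no atoms, $A^2$ has no eigenvalues, and so $\Sigma(A)=\emptyset$.

Choose $\{\lambda_n\}$ such that $\sum\lambda_n^2<\infty$ and $t_{k_j}=2\pi\cdot2^{j^2}$ for suitable indices $k_j$. Put $\alpha_{k_j}=1/j$, and $\alpha_k=0$ for all other $k$. Then (2) holds, and $e^{i\theta t_{k_j}}\to1$ uniformly on the support of $\sigma$.

For $x=1$, the values $x_n(\theta)$ satisfy (17). If $x_n\to0$, taking $L^2(\sigma)$ norms in (18) would give $\lim_H\sum_H\alpha_k=0$. This is false, since there are arbitrarily remote short intervals with $\sum_H\alpha_k\ge1/2$. Thus (ii) holds and (i) fails. We do not claim, however, that (D) is necessary for convergence.

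## 5. Application

We first consider cases in which there are no frequencies.

**Theorem 5.1.** *Assume* (H), (2) *and* (D). *The sequence* (1) *converges strongly to $Px$ for every $x\in C$ in each of the following cases.*

(a) *$E$ has no subspace isometric to the Euclidean plane. This includes the real spaces $\ell^r$, where $1<r<\infty$ is not an even integer.*

(b) *$A=I-T$, where $T:C\to C$ is nonexpansive.*

*Proof.* The map $L$ in (3) is a positive multiple of an isometry, so $\Sigma(A)=\emptyset$ in case (a).

The assertion about $\ell^r$ is known (see [12]), and we recall the reason. A Euclidean plane in $\ell^r$ would make a sum $\sum_nc_n|\cos(t-s_n)|^r$ constant, where $c_n\ge0$ and $0<\sum c_n<\infty$. On $\mathbf R/\pi\mathbf Z$, no Fourier coefficient of $|\cos t|^r$ vanishes. The discrete measure $\sum c_n\delta_{s_n}$ would therefore be a multiple of Lebesgue measure, which is impossible.

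In case (b), (3) would give $T(q+L\zeta)=q+L((1-i\theta)\zeta)$, so $T$ would increase distances. Hence $\Sigma(A)=\emptyset$ again, and Theorem 4.1 applies. □

Finally, under a summability condition, almost every rescaling of the steps avoids all frequencies of a given operator.

**Theorem 5.2.** *Assume* (H), (2) *and* (D). *Suppose that $E$ is separable and $\sum\alpha_n^2/\lambda_n<\infty$. Then there is a Lebesgue null set $N\subset(0,\infty)$ such that, for every $c\in(0,\infty)\setminus N$ and every $x\in C$, the sequence*
$$x_1=x,\qquad x_{n+1}=\alpha_nx+(1-\alpha_n)J_{c\lambda_n}x_n\quad(\forall n\in\mathbf N)$$
*converges strongly to $Px$.*

*Proof.* We first show that $\Sigma(A)$ is countable. The map $L$ in (3) may be multiplied by any number in $(0,1]$. So it suffices to consider, for each $n$, the frequencies which admit $\|L1\|=1/n$. For two distinct such frequencies $\theta$ and $\theta'$, put
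$$\Delta(t)=q+Le^{-i\theta t}-q'-L'e^{-i\theta't}.$$
By (8), $\|\Delta(t)\|\le\|\Delta(0)\|$ for $t\ge0$. The mean value of $2\cos(\theta t)\Delta(t)$ is $L1$, so $\|\Delta(0)\|\ge1/(2n)$. The corresponding points $q+L1$ are thus uniformly separated, and there are at most countably many of them.

Define $g(t)=\alpha_k/\lambda_k$ on $(t_{k-1},t_k]$. Then $g\in L^2(0,\infty)$. By Carleson's theorem [7], in its form for Fourier integrals, $\lim_{s\to\infty}\int_0^sg(t)e^{i\theta t}dt$ exists for almost every $\theta$. For a short interval $H=[m,n]$ and $\theta>0$,
$$\Big|\sum_H\alpha_ke^{i\theta t_k}-\int_{t_{m-1}}^{t_n}g(t)e^{i\theta t}dt\Big|\le\theta\sum_H\alpha_k\lambda_k\le\theta\max_H\sqrt{\alpha_k}.$$
So (R$_\theta$) holds for almost every $\theta>0$. Since $\Sigma(cA)=c\Sigma(A)$ and $\Sigma(A)$ is countable, condition (ii) of Theorem 4.1 holds for $cA$ for almost every $c>0$. □

For example, the assumptions on the parameters in Theorem 5.2 hold whenever $n\alpha_n$ and $n^b\lambda_n$ stay between two positive constants for some $0\le b<1$.
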